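# AN OUTER APPROXIMATION METHOD SOLVING A DC PROGRAMMING PROBLEM WITH TWO BATCHES OF FUNCTION EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Yamada, Tokushige, Tanaka and Tanino proved that their outer approximation method for dc programming converges in the limit. We show that two batches of simultaneous function evaluations suffice for any tolerance $\tau>0$. The dimension $n$ is fixed, and a Slater point and bounds on the data are given. The functions may be nonsmooth, and only approximate values are used. The method always returns a feasible point and a lower bound with gap at most $\tau$. Its expected number of evaluations is $O(\tau^{-n/2})$, which is the optimal worst-case order even among fully sequential methods. More precisely, up to constant factors, batches of expected sizes $N_1,N_2\ge1$ suffice if and only if $N_1N_2\ge\tau^{-n}$. In particular, a single batch needs order $\tau^{-n}$ evaluations.

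**KEYWORDS:** Dc programming; Outer approximation; Parallel evaluation; Oracle complexity.

## 1. INTRODUCTION

Outer approximation is a classical way to minimize a dc function, that is, a difference of two convex functions, over a compact convex subset of $\mathbb R^n$. Yamada, Tokushige, Tanaka and Tanino [15] modified a method of Tuy [14] so that its polytopes approximate one fixed convex set. Their main result [15, Theorem 4.5] states that, for continuously differentiable data, all accumulation points of the iterates are global minimizers. It gives no rate.

Rates have since been obtained for related methods. For problems on a box, Pirani and Ulus [11] proved an error bound $O(k^{-1/n})$ after $k$ cuts, and finite termination of a variant that adds many cuts at once. Pirani [10] proved that $O(\tau^{-d/2})$ iterations give accuracy $\tau$ when the approximated component is $C^2$. Here $d\le n$ is the dimension spanned by the ranges of its Hessians, and each iteration solves a global subproblem.

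The exponent $n/2$ is also familiar from polyhedral approximation. It is attained by sequential methods, such as the sandwich algorithm for $n=1$ [12] and Kamenev's methods for convex bodies [7]. Dudley's construction [3] attains it with projections of points chosen in advance, but each projection is itself a convex program. None of these results reaches this order with a number of successive stages of function evaluation that is independent of $\tau$.

In this paper, we show that two stages are enough. A *batch* is a finite set of points, all chosen before any of their values is seen. Under Assumptions (A1)–(A3) below and for fixed $n$, we prove the following.

- A first batch of $O(N)$ points and a second batch of expected size $O(\tau^{-n}/N)$ yield a feasible point with certified gap at most $\tau$. Only one polyhedral subproblem is solved, and no derivatives are needed.
- For $N\asymp\tau^{-n/2}$, the expected total is $O(\tau^{-n/2})$. A deterministic version uses $O(\tau^{-n/2}\sqrt{\log(1/\tau)})$ evaluations.
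- In the worst case, the product $\tau^{-n}$ of the two batch sizes cannot be reduced, and further batches cannot reduce the total below order $\tau^{-n/2}$.

These bounds concern evaluations. The arithmetic work is polynomial in $N$ and $1/\tau$ for fixed $n$, but we do not claim that it is optimal. We also do not treat the refinement $d<n$ of [10].

Several ingredients come from earlier work. Our cells are a version of Macbeath regions for functions, and Lemma 5.1 is an analogue of a lemma of Ewald, Larman and Rogers [4]. Counting such regions by the volumes of their polars is an idea of Arya, Arya, da Fonseca and Mount [1], who work with a fully known body. Removing a logarithm by refining a random sample goes back to Chazelle and Friedman [2]. The lower bounds use hiding arguments of the kind found in [8, 9]. The new point is that suitable cells can be computed and certified from one blind sample of $N$ values, and that the expected cost of refining all of them is inversely proportional to $N$.

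Section 2 states the problem, and Section 3 recalls the algorithm of [15]. Section 4 presents the new algorithm and the main theorem. Section 5 constructs the second batch. Section 6 proves the lower bounds.

We write $\|\cdot\|$ for the Euclidean norm, $|S|$ for the cardinality of $S$, and $V(P)$ for the vertex set of a polytope $P$. For a convex body $M=-M$, the norm with unit ball $M$ is $\|\cdot\|_M$, and the polar body is $M^\circ$. We put $Q:=[-1,1]^n$ and $\Omega:=[-2,2]^n$. The *oscillation* of $\psi$ is $\max_\Omega\psi-\min_\Omega\psi$. The letters $c,C$ denote positive constants that depend only on $n$ and may change between occurrences. We use John's theorem: every convex body has an affine image lying between the unit ball and the concentric ball of radius $n$.

## 2. DC PROGRAMMING PROBLEM

We study the problem

$$(\mathrm{DC})\quad\begin{cases}\text{minimize}& f(x)-g(x)\\ \text{subject to}& h_j(x)\le0,\quad j=1,\dots,m,\end{cases}$$

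where $f,g,h_j:\mathbb R^n\to\mathbb R$ are convex. Put $h:=\max_jh_j$ and $X:=\{x:h(x)\le0\}$. We assume:

**(A1):** A point $\bar y$ and a number $s>0$ with $h(\bar y)\le-s$ are given.

**(A2):** $X\subset Q$.

**(A3):** A common upper bound $B$ for the oscillations of $f$, $g$ and $h$ is given.

Assumption (A1) is Slater's condition. Assumption (A2) holds after translation and scaling when a bound on the diameter of $X$ is known, as in [15]. A number $B$ as in (A3) always exists. Since $h>0$ at the vertices of $\Omega$, we have $s\le B$. By convexity, $f$ and $g$ are $B$-Lipschitz on $Q$ with respect to $\|\cdot\|_\infty$.

One *evaluation* returns values of $f$, $g$ and $h$ at one point. The optimal value is denoted by $\min(\mathrm{DC})$.

## 3. THE SEQUENTIAL OUTER APPROXIMATION ALGORITHM

For $\tilde t\ge\max_Xf$, problem (DC) amounts to minimizing the concave function $t-g(x)$ over

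$$D:=\{(x,t):x\in X,\ f(x)\le t\le\tilde t\}.$$

Algorithm IOA of [15] keeps a polytope $P_k\supset D$ and the value $\omega_k$ of a feasible point. It chooses a vertex $(x^k,t_k)$ minimizing $t-g(x)$, and stops if

$$t_k-g(x^k)\ge\omega_k-\tau\quad\text{or}\quad\max\{h(x^k),f(x^k)-t_k\}\le\tau.$$

Otherwise it removes this vertex by one supporting half space of $D$. Each cut therefore waits for the preceding one. A standard covering argument, as in [10, Section 8], shows that this chain can be long.

**Proposition 3.1.** *Let $X=Q$ and $f=g=\frac12\|\cdot\|^2$, and fix $P_1$. For small $\tau>0$, Algorithm IOA needs at least $c\tau^{-n/2}$ iterations.*

*Proof.* Here $\omega_k=0$, so either stopping test implies $t\ge f(x)-\tau$ on $P_k$. For $x\in Q$, the point $(x,f(x))$ lies in $P_k$ and $(x,f(x)-2\tau)$ does not. Hence some inequality of $P_k$ has the form $t\ge\ell(\cdot)$, with $\ell\le f$ on $Q$ and $(f-\ell)(x)<2\tau$. If the same $\ell$ serves for $x$ and $x'$, then

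$$0\le(f-\ell)\Big(\frac{x+x'}2\Big)<2\tau-\frac{\|x-x'\|^2}8.$$

Each inequality thus serves a set of diameter at most $4\sqrt\tau$, and these sets cover $Q$. □

## 4. OUTER APPROXIMATION WITH TWO BATCHES

Let $\psi:\mathbb R^n\to\mathbb R$ be convex and let $\varepsilon>0$. An *$\varepsilon$-reading* at $p$ is a number $\tilde\psi(p)$ with $|\tilde\psi(p)-\psi(p)|\le\varepsilon/32$. The errors may depend on the sampled points in any measurable way.

Let $S_0:=\Omega\cap\frac19\mathbb Z^n$, a set of $37^n$ points. A *pilot set* is a finite set $S$ with $S_0\subset S\subset\Omega$. A *random pilot set of order $N$* consists of $S_0$ and $N\ge1$ independent uniform points of $\Omega$. Given $\varepsilon$-readings on a pilot set $S$, define

$$\psi_S(x):=\frac{\varepsilon}{32}+\min\Big\{\sum_{p\in S}\mu_p\tilde\psi(p):\ \mu\ge0,\ \sum_p\mu_p=1,\ \sum_p\mu_pp=x\Big\}.$$

This polyhedral convex function is finite on $\Omega$ and equals $+\infty$ elsewhere. For every probability vector $\mu$ on $S$,

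$$\psi\le\psi_S,\qquad\psi_S\Big(\sum_p\mu_pp\Big)\le\sum_p\mu_p\psi(p)+\frac\varepsilon{16}.\tag{4.1}$$

The algorithm rests on the following theorem, which is proved in Section 5.

**Theorem 4.1.** *Let $\psi$ be convex with oscillation at most $B$, and let $0<\varepsilon\le B$. From $\varepsilon$-readings on a pilot set $S$, Procedure R of Section 5 computes a finite set $T\subset\Omega$ with the following properties.*

*(i) For all $\varepsilon$-readings on $T\setminus S$, we have $\psi\le\psi_{S\cup T}\le\psi+\varepsilon$ on $Q$. Moreover, for any subgradients $d_p\in\partial\psi(p)$,*

$$\max_{p\in S\cup T}\{\psi(p)+\langle d_p,x-p\rangle\}\ge\psi(x)-\varepsilon\qquad(x\in Q).$$

*(ii) If $S$ is a random pilot set of order $N$, then $\mathbb E\exp(|T|/\Lambda)\le2$, where $\Lambda:=C(B/\varepsilon)^n/N$.*

*(iii) For each $N\ge1$ there is a pilot set with at most $N+37^n$ points, depending only on $n$ and $N$, for which always $|T|\le C(B/\varepsilon)^n\log(2N)/N$.*

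We state the algorithm for a sequence of tolerances, so that it also covers the case $\tau=0$ treated in [15].

**Algorithm BOA**

**Step 0:** Choose $\tau\ge0$, numbers $\tau_k\in(0,B]$ tending to $0$, and pilot sets $S_k$. Put $\varepsilon_k:=s\tau_k/(6B)$. In one batch, obtain $\varepsilon_1$-readings of $f,g,h$ on $S_1$. Put $\tilde t:=\max_\Omega f_{S_1}$, $P_0:=Q\times(-\infty,\tilde t\,]$ and $k:=1$.

**Step 1:** Apply Procedure R, with $S_k$ and $\varepsilon_k$, to each of $f,g,h$. Let $T_k$ be the union of the three resulting sets.

**Step 2:** In one batch, obtain $\varepsilon_k$-readings on $T_k\setminus S_k$ and, if $\tau_k>\tau$, also $\varepsilon_{k+1}$-readings on $S_{k+1}$.

**Step 3:** Put $\hat f_k:=f_{S_k\cup T_k}$, and define $\hat g_k$ and $\hat h_k$ likewise. Set

$$P_k:=P_{k-1}\cap\{(x,t):\hat h_k(x)-\varepsilon_k\le0,\ \hat f_k(x)-\varepsilon_k\le t\}.$$

**Step 4:** Let $(x^k,t_k)$ minimize $t-\hat g_k(x)$ over $V(P_k)$. Set

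$$\beta_k:=t_k-\hat g_k(x^k),\qquad y^k:=\frac{s\,x^k+\varepsilon_k\bar y}{s+\varepsilon_k}.$$

**Step 5:** If $\tau_k\le\tau$, return $y^k$ and $\beta_k$. Otherwise increase $k$ by one and go to Step 1.

**Theorem 4.2.** *Assume (A1)–(A3). For all pilot sets and all admissible readings, the sets $P_1\supset P_2\supset\cdots$ are polytopes containing $D$. Moreover, $y^k\in X$ and*

$$\beta_k\le\min(\mathrm{DC})\le f(y^k)-g(y^k)\le\beta_k+\tau_k.$$

*Proof.* Additional readings can only lower $\psi_S$, and they preserve (4.1). Hence Theorem 4.1(i) gives $f\le\hat f_k\le f+\varepsilon_k$ on $Q$, and likewise for $g$ and $h$. It follows that $P_k$ is a polytope containing $D$.

The concave function $t-\hat g_k(x)$ attains its minimum over $P_k$ at a vertex. Since $\hat g_k\ge g$, we obtain $\beta_k\le\min(\mathrm{DC})$.

From $(x^k,t_k)\in P_k$ we get

$$h(x^k)\le\varepsilon_k,\qquad f(x^k)-g(x^k)\le\beta_k+2\varepsilon_k.$$

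Convexity and (A1) give $h(y^k)\le0$. Finally, $\|y^k-x^k\|_\infty\le2\varepsilon_k/s$ and $s\le B$, so

$$f(y^k)-g(y^k)\le\beta_k+2\varepsilon_k+4B\varepsilon_k/s\le\beta_k+\tau_k.\qquad\square$$

**Corollary 4.3.** *Assume (A1)–(A3) and let $\tau=0$. Then all accumulation points of $\{x^k\}$ and $\{y^k\}$ solve (DC) globally.*

*Proof.* The points $y^k$ are feasible, their values tend to $\min(\mathrm{DC})$, and $x^k-y^k\to0$. □

Thus the conclusion of [15, Theorem 4.5] holds for Algorithm BOA without differentiability and with inexact values. The next theorem is the main result.

**Theorem 4.4.** *Assume (A1)–(A3). Let $0<\tau\le B$, take $\tau_1=\tau$, and put $R:=6B^2/(s\tau)$. Then Algorithm BOA stops after two batches and one execution of Step 4. It returns a feasible point and a lower bound with gap at most $\tau$. Furthermore:*

*(i) If $S_1$ is a random pilot set of order $N$, then*

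$$|S_1|\le N+37^n,\qquad\mathbb E|T_1|\le\frac{CR^n}N,\qquad\mathbb P\Big(|T_1|>u\,\frac{CR^n}N\Big)\le2e^{-u}\quad(u>0).$$

*For $N=\lceil R^{n/2}\rceil$, the expected total number of evaluations is at most $CR^{n/2}$.*

*(ii) For a suitable fixed $S_1$, the total number of evaluations is always at most $CR^{n/2}\sqrt{\log R}$.*

*Proof.* The first assertions follow from Theorem 4.2. Note that $R=B/\varepsilon_1\ge6$. Theorem 4.1(ii) for the three functions, together with Hölder's inequality, gives $\mathbb E\exp(|T_1|/(3\Lambda))\le2$. The inequalities of Jensen and Markov now give (i). For (ii), use Theorem 4.1(iii) with $N=\lceil R^{n/2}\sqrt{\log R}\,\rceil$. □

If exact values and subgradients are available, one may replace $\hat f_k-\varepsilon_k$ and $\hat h_k-\varepsilon_k$ in Step 3 by the maxima of the linearizations at $S_k\cup T_k$. By Theorem 4.1(i), the same proof applies. For $N=\lceil R^{n/2}\rceil$, the polytope $P_1$ is then given by $O(R^{n/2})$ ordinary cuts in expectation.

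Random noise can also be handled. For $n=1$, the benefit of adaptive sampling in estimating a convex function from noisy values was studied in [13].

**Corollary 4.5.** *In the setting of Theorem 4.4, suppose that each observed value carries independent centered Gaussian noise of known variance $\sigma^2$. Then two batches with at most*

$$CR^{n/2}\big(1+\sigma^2B^{-2}R^2\log R\big)$$

*observations in total yield a feasible $\tau$-optimal point with probability at least $2/3$.*

*Proof.* Take $N=\lceil R^{n/2}\rceil$, and abort if $|T_1|$ exceeds ten times the bound on its mean. Within each batch, repeat every point $\lceil C\sigma^2\varepsilon_1^{-2}\log R\rceil$ times and average. By the Gaussian tail bound, all averages are $\varepsilon_1$-readings with probability at least $0.9$. Apply Theorem 4.4 to the errors truncated to $[-\varepsilon_1/32,\varepsilon_1/32]$. That run aborts with probability at most $0.1$, and it coincides with the actual run when all averages are $\varepsilon_1$-readings. □

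## 5. PROCEDURE FOR CONSTRUCTING THE SECOND BATCH

We now prove Theorem 4.1. Put $H:=\psi_S$ and $\delta_0:=\varepsilon/16$. By (4.1), the oscillation of $H$ is at most $2B$, and

$$\psi\le H,\qquad H(p)\le\psi(p)+\delta_0\quad(p\in S).\tag{5.1}$$

For $x\in Q$ and $\delta\ge\delta_0$, define

$$\Delta(x,z):=H(x+z)+H(x-z)-2H(x),\qquad M(x,\delta):=\{z:\Delta(x,z)\le\delta\}.$$

The function $\Delta(x,\cdot)$ is even and convex, and it vanishes at $0$. It is at most $4B$ on $Q$, so

$$\Delta(x,z)\le4B\|z\|_\infty\qquad(\|z\|_\infty\le1).\tag{5.2}$$

Hence $M(x,\delta)$ is a symmetric polytope with nonempty interior, and $x+M(x,\delta)\subset\Omega$. We enlarge this cell until its central part reaches the sample, by setting

$$\delta(x):=\max\Big\{\delta_0,\ \min_{p\in S}\Delta\big(x,9(p-x)\big)\Big\},\qquad A(x):=x+\tfrac19M(x,\delta(x)).$$

Since $S_0\subset S$, we have $\delta(x)\le4B$.

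**Procedure R**

**Step 0:** Put $\nu:=\lceil8B/\delta_0\rceil$. List the points of $G:=Q\cap\nu^{-1}\mathbb Z^n$ in order of nonincreasing $\delta(x)$.

**Step 1:** Go through the list, and accept $x$ if $A(x)$ is disjoint from $A(x')$ for all previously accepted $x'$. For each accepted point $x_j$ ($j=1,2,\dots$), write $\delta_j:=\delta(x_j)$, $M_j:=M(x_j,\delta_j)$ and $A_j:=A(x_j)$. Put $J:=\{j:\delta_j>\delta_0\}$.

**Step 2:** For each $j\in J$, choose vertices $e_1,\dots,e_n$ of $M_j$ maximizing $|\det(e_1,\dots,e_n)|$, and set

$$L_j:=(x_j+M_j)\cap\Big(x_j+\frac{\delta_0}{4n\delta_j}(\mathbb Ze_1+\dots+\mathbb Ze_n)\Big).$$

**Step 3:** Return $T:=\bigcup_{j\in J}L_j$.

By Cramer's rule, the vectors chosen in Step 2 satisfy

$$\operatorname{co}\{\pm e_1,\dots,\pm e_n\}\subset M_j\subset\Big\{\sum_i\lambda_ie_i:|\lambda_i|\le1\Big\}.$$

Counting lattice points, and taking polars in the second inclusion, we obtain

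$$|L_j|\le(9n\delta_j/\delta_0)^n,\qquad\operatorname{vol}M_j\cdot\operatorname{vol}M_j^\circ\ge4^n/(n!)^2.\tag{5.3}$$

The procedure uses only the readings on $S$. Like Steps 3 and 4 of Algorithm BOA, it consists of polyhedral computations and grid enumerations in fixed dimension. The number of arithmetic operations is therefore polynomial in $|S|$ and $B/\varepsilon$.

### 5.1. COVERING BY THE SELECTED CELLS

**Lemma 5.1.** *Let $x,x'\in Q$. If $\delta(x')\le\delta(x)$ and $A(x)\cap A(x')\ne\emptyset$, then $x'\in x+\frac14M(x,\delta(x))$.*

*Proof.* Put $\delta:=\delta(x)$. Write a common point as $x+a/9=x'+b/9$, where $a\in M(x,\delta)$ and $b\in M(x',\delta)$. Put $v:=x'-x=(a-b)/9$.

The midpoint of $x+a$ and $x'-b$ is $x+5v$. The midpoint of $x-a$ and $x'+b$ is $x-4v$. By convexity,

$$H(x+5v)+H(x-4v)\le H(x)+H(x')+\delta.$$

For $\chi(\lambda):=H(x+\lambda v)-H(x)$, this reads $\chi(5)+\chi(-4)\le\chi(1)+\delta$. Since $\chi$ is convex and $\chi(0)=0$, we also have $\chi(1)+\chi(4)\le\chi(5)$. Hence $\chi(4)+\chi(-4)\le\delta$, that is, $4v\in M(x,\delta)$. □

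**Lemma 5.2.** *Each $A_j$ contains a point of $S$. If $j\in J$, then $S\cap\operatorname{int}A_j=\emptyset$. The sets $x_j+\frac12M_j$, over all accepted points, cover $Q$.*

*Proof.* The first assertion follows from the definition of $\delta(x)$.

If $p\in S\cap\operatorname{int}A_j$, then $9(p-x_j)\in\lambda M_j$ for some $\lambda\in(0,1)$. Thus $\Delta(x_j,9(p-x_j))\le\lambda\delta_j<\delta_j$, which is impossible for $j\in J$.

For every $x'\in G$, Step 1 provides an index $j$ with $\delta_j\ge\delta(x')$ and $A_j\cap A(x')\ne\emptyset$. Lemma 5.1 gives $x'\in x_j+\frac14M_j$. Every point of $Q$ has the form $x'+z$ with $x'\in G$ and $\|z\|_\infty\le\delta_0/(16B)$. By (5.2), $z\in\frac14M_j$. □

### 5.2. ACCURACY OF THE REFINED MODEL

The cells are defined by the known function $H$. One central sample point is enough to control the unknown function $\psi$ on them.

**Lemma 5.3.** *Let $\ell$ be an affine minorant of $H$ with $\ell(x_j)=H(x_j)$, and put $\phi:=\psi-\ell$. On $x_j+M_j$ we have*

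$$-4\delta_j\le\phi\le\delta_j,\qquad H\le\psi+5\delta_j.$$

*Also $\phi(p)\ge-\delta_j$ for $p\in S$. Every subgradient $d$ of $\phi$ at a point of $x_j+\frac34M_j$ satisfies $|\langle d,z\rangle|\le20\delta_j\|z\|_{M_j}$ for all $z$.*

*Proof.* For $z\in M_j$, the two numbers $(H-\ell)(x_j\pm z)$ are nonnegative and have sum at most $\delta_j$. Hence $\phi\le H-\ell\le\delta_j$ on $x_j+M_j$. By (5.1), $\phi(p)\ge-\delta_0\ge-\delta_j$ for $p\in S$.

Take $p\in S\cap A_j$ and $q\in x_j+M_j$, and put $q':=p-\frac45(q-p)$. Then

$$\|q'-x_j\|_{M_j}\le\tfrac19+\tfrac45\cdot\tfrac{10}9=1,\qquad p=\tfrac49q+\tfrac59q'.$$

Thus $-\delta_j\le\frac49\phi(q)+\frac59\delta_j$. This gives $\phi(q)\ge-4\delta_j$, and hence $H(q)-\psi(q)\le5\delta_j$.

Finally, if $q\in x_j+\frac34M_j$, $d\in\partial\phi(q)$ and $z\in M_j$, then $\langle d,z/4\rangle\le\phi(q+z/4)-\phi(q)\le5\delta_j$. □

*Proof of Theorem 4.1(i).* Let $x\in Q$, and choose $j$ with $x\in x_j+\frac12M_j$. Subtracting $\ell$ changes neither interpolation errors nor linearization errors, so we can estimate them using $\phi$.

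Suppose that $j\notin J$. Then $\psi_{S\cup T}(x)\le H(x)\le\psi(x)+5\delta_0$. By Lemma 5.3, a linearization at $p\in S\cap A_j$ has error at $x$ at most

$$2\delta_0+20\delta_0\big(\tfrac12+\tfrac19\big)<16\delta_0=\varepsilon.$$

Suppose that $j\in J$, and put $\eta:=\delta_0/(4\delta_j)<\frac14$. The point $x$ is a convex combination of the vertices of a cell of the lattice in Step 2. These vertices are within distance $\eta$ of $x$ in $\|\cdot\|_{M_j}$. They therefore lie in $x_j+\frac34M_j$ and belong to $L_j$. By Lemma 5.3, $\phi$ is $20\delta_j$-Lipschitz on $x_j+\frac34M_j$ in that norm. So (4.1) yields

$$\psi_{S\cup T}(x)\le\psi(x)+20\delta_j\eta+\delta_0=\psi(x)+6\delta_0.$$

A linearization at any of these vertices has error at $x$ at most $40\delta_j\eta=10\delta_0$. □

### 5.3. SLOPES ATTACHED TO A CELL

By (5.3), it remains to bound $\sum_{j\in J}\delta_j^n$. We compare $\delta_j^n$ with the product of $\operatorname{vol}A_j$ and the volume of a set of slopes. For $w\in\mathbb R^n$, write $H^w:=H-\langle w,\cdot\rangle$ and $\psi^w:=\psi-\langle w,\cdot\rangle$. Put $Y:=\{w:\|w\|_1\le6B\}$.

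**Lemma 5.4.** *For each $j\in J$ there is a convex body $Y_j\subset Y$ with*

$$\operatorname{vol}A_j\cdot\operatorname{vol}Y_j\ge c\,\delta_j^n$$

*such that, for $w\in Y_j$ and $\alpha_j(w):=H^w(x_j)+2\delta_j$,*

$$A_j\subset\{H^w\le\alpha_j(w)\},\qquad\{H^w\le\alpha_j(w)+\delta_j\}\subset x_j+8(n+1)M_j.\tag{5.4}$$

*Proof.* We omit the index $j$ from $x_j$, $\delta_j$ and $M_j$. Consider the $\delta$-subdifferential

$$W:=\{w:H^w(x+z)\ge H^w(x)-\delta\ \text{ for all }z\}.$$

Taking $z\in Q$ shows that $\|w\|_1\le2B+\delta$ for $w\in W$. Hence $W\subset Y$. Since $H$ is closed and convex, the support function of $W$ is [6, Chapter XI]

$$\sigma_W(z)=\inf_{\lambda>0}\frac{H(x+\lambda z)-H(x)+\delta}{\lambda}.$$

We claim that $\sigma_W(z)+\sigma_W(-z)\ge\delta$ for $z\notin M$. This statement is unchanged when an affine function is subtracted from $H$, so for its proof assume $H\ge H(x)=0$. The quotient above is at least $\delta$ for $\lambda\le1$, and at least $H(x+z)$ for $\lambda\ge1$. Thus

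$$\sigma_W(\pm z)\ge\min\{\delta,H(x\pm z)\}.$$

Since $H(x+z)+H(x-z)>\delta$, the claim follows. The argument also covers infinite values of $H$.

By homogeneity, $\sigma_{W-W}\ge\delta\|\cdot\|_M$, which means $W-W\supset\delta M^\circ$. Let $w_0$ be the centroid of $W$. The classical inclusion $w_0-W\subset n(W-w_0)$ gives

$$W\supset w_0+\frac{\delta}{n+1}M^\circ.$$

Set $Y_j:=w_0+\frac{\delta}{2(n+1)}M^\circ$. The volume estimate follows from (5.3).

Let $w\in Y_j$. For $z\in M$, since $w\in W$,

$$H^w(x+z)\le2H^w(x)+\delta-H^w(x-z)\le H^w(x)+2\delta.$$

This is the first inclusion in (5.4). Furthermore, $w+\frac{\delta}{2(n+1)}M^\circ\subset W$. Hence for all $z$,

$$H^w(x+z)\ge H^w(x)-\delta+\frac{\delta}{2(n+1)}\|z\|_M,$$

which gives the second inclusion. □

Define

$$U(w):=\sum_{j\in J:\ w\in Y_j}\operatorname{vol}A_j.$$

By (5.3) and Lemma 5.4,

$$|T|\le C\varepsilon^{-n}\sum_{j\in J}\operatorname{vol}A_j\operatorname{vol}Y_j=C\varepsilon^{-n}\int_YU(w)\,dw.\tag{5.5}$$

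### 5.4. SIZE OF THE SECOND BATCH

Call an open convex subset of $\Omega$ a *hole* if it contains no point of $S$.

**Lemma 5.5.** *There is $c_0>0$, depending only on $n$, with the following property. If $U(w)>0$, then some sublevel set $E=\{x\in\Omega:\psi^w(x)\le\alpha\}$ has $\operatorname{vol}E\ge U(w)$ and contains a hole of volume at least $c_0\operatorname{vol}E$.*

*Proof.* Among the indices $j\in J$ with $w\in Y_j$, choose one with the largest $\alpha_j(w)$, and let $\alpha$ be this value. By (5.4) and $\psi\le H$, all sets $A_i$ counted in $U(w)$ lie in $E$. They are disjoint, so $U(w)\le\operatorname{vol}E$.

Put $K:=x_j+8(n+1)M_j$. If $p\in S\cap E$, then $H^w(p)\le\alpha+\delta_0$ by (5.1). Hence $S\cap E\subset K$ by (5.4).

Suppose that $\operatorname{vol}K\ge(2n)^{-n}\operatorname{vol}E$. By Lemma 5.2, $\operatorname{int}A_j$ is a hole in $E$. Its volume is $(72(n+1))^{-n}\operatorname{vol}K$, which is large enough.

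Otherwise, apply an affine map that places $E$ between the balls of radii $1$ and $n$ about the origin. Then $K$ has smaller volume than the ball of radius $\frac12$, so some point $q$ of that ball lies outside $K$. By separation, an open half ball with center $q$ and radius $\frac12$ misses $K$. It lies in $E$, and so it is a hole. Its volume is at least $\frac12(2n)^{-n}\operatorname{vol}E$. □

For fixed $w$, the sublevel sets of $\psi^w$ form one nested family that does not depend on the sample. For this reason, no logarithm appears in the next estimate.

**Lemma 5.6.** *If $S$ is a random pilot set of order $N$, then for each fixed $w$ and all $u\ge0$,*

$$\mathbb P\big(NU(w)>u\big)\le Ce^{-cu}.$$

*Proof.* First fix a convex set $F\subset\Omega$ of positive volume. We show that

$$\mathbb P\big(F\text{ contains a hole of volume at least }\tfrac{c_0}2\operatorname{vol}F\big)\le Ce^{-cN\operatorname{vol}F}.\tag{5.6}$$

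Normalize the closure of $F$ by John's theorem. Such a hole then contains an ellipsoid of volume at least $c$ whose semiaxes are at most $n$. It therefore contains a ball of radius depending only on $n$, and hence a cube of a fixed grid whose mesh depends only on $n$. At most $C$ grid cubes lie in $F$. In the original coordinates each has volume at least $c\operatorname{vol}F$, so it is missed by all $N$ random points with probability at most $e^{-cN\operatorname{vol}F}$. A union bound proves (5.6).

For $i\ge1$, let $F_i$ be the union of all sets $\{x\in\Omega:\psi^w(x)\le\alpha\}$ of volume at most $2^i/N$. This set is convex and nonrandom, and $\operatorname{vol}F_i\le2^i/N$.

We may assume $u\ge1$. If $NU(w)>u$, take $E$ from Lemma 5.5 and choose $i$ with $2^{i-1}<N\operatorname{vol}E\le2^i$. Then $2^i>u$ and $E\subset F_i$. Consequently $N\operatorname{vol}F_i>2^{i-1}$, and $F_i$ contains a hole of volume at least $\frac{c_0}2\operatorname{vol}F_i$. Applying (5.6) to those $i$ for which $2^i>u$ and $N\operatorname{vol}F_i>2^{i-1}$, we obtain

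$$\mathbb P\big(NU(w)>u\big)\le\sum_{i:\,2^i>u}Ce^{-c2^i}\le Ce^{-cu}.\qquad\square$$

*Proof of Theorem 4.1(ii).* By Lemma 5.6, there is $c_1>0$, depending only on $n$, such that $\mathbb E\exp(c_1NU(w))\le2$ for all $w$. Jensen's inequality and Fubini's theorem give

$$\mathbb E\exp\Big(\frac{c_1N}{\operatorname{vol}Y}\int_YU(w)\,dw\Big)\le2.$$

Since $\operatorname{vol}Y=CB^n$, the assertion follows from (5.5). □

*Proof of Theorem 4.1(iii).* Open ellipsoids have VC dimension bounded in terms of $n$. By the $\epsilon$-net theorem [5], there are $N$ points meeting every open ellipsoid in $\Omega$ of volume greater than $C\log(2N)/N$. Add $S_0$ to these points. By John's theorem, every hole then has volume at most $C\log(2N)/N$. Lemma 5.5 gives $U(w)\le C\log(2N)/N$ for all $w$, and (5.5) completes the proof. □

Theorem 4.1 also gives Dudley's order of approximation from two batches of support function values.

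**Corollary 5.7.** *Let $K$ be a convex body in the unit ball of $\mathbb R^{n+1}$, and let $0<\varepsilon\le1$. Two batches of exact evaluations of its support function $\sigma_K$, of expected total size at most $C\varepsilon^{-n/2}$, yield supporting half spaces whose intersection $P$ is within Hausdorff distance $\varepsilon$ of $K$.*

*Proof.* Apply Theorem 4.1, with $N=\lceil\varepsilon^{-n/2}\rceil$, simultaneously to the restrictions of $\sigma_K$ to the $2(n+1)$ hyperplanes $v_i=\pm1$. Each $v$ with $\|v\|_\infty=1$ is then a convex combination $\sum_p\mu_pp$ of evaluated directions such that

$$\sigma_P(v)\le\sum_p\mu_p\sigma_K(p)\le\sigma_K(v)+\varepsilon\le\sigma_K(v)+\varepsilon\|v\|.\qquad\square$$

## 6. LOWER BOUNDS

Consider the instances with $h=\|\cdot\|_\infty-1$, $\bar y=0$, $s=1$ and $B=4n$. Call a possibly randomized method *successful* if, on each such instance, it returns a feasible $\tau$-optimal point with probability at least $2/3$. No certificate is required. Except in Theorem 6.2(ii), an evaluation may return exact values and entire subdifferentials, at any point of $\mathbb R^n$.

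**Theorem 6.1.** *Suppose that a successful method uses two batches whose expected sizes are at most $N_1\ge1$ and $N_2\ge1$ on every instance. Then*

$$N_1N_2\ge\frac1{108}(200\tau)^{-n}.$$

*In particular, for small $\tau$, a successful method with one batch needs at least $c\tau^{-n}$ evaluations in expectation. Both statements hold already for instances with $g=0$.*

*Proof.* Put $r_0:=\frac12$ and $r_i:=r_{i-1}/(5(6N_i)^{1/n})$ for $i=1,2$. Choose $a_0$ uniformly in the ball of radius $r_0$ about $0$. Then, for $i=1,2$, choose $a_i$ uniformly in the ball of radius $r_i$ about $a_{i-1}$. All three points lie in $Q$. Define

$$\varphi_0:=\|x-a_0\|,\qquad\varphi_1:=2r_1+\tfrac12\|x-a_1\|,\qquad\varphi_2:=2r_1+r_2+\tfrac14\|x-a_2\|,$$

and $f_i:=\max_{l\le i}\varphi_l$. These functions are convex and $1$-Lipschitz, so they are admissible. Since $r_2\le r_1$, the triangle inequality gives:

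- $f_0=f_1=f_2$ where $\|x-a_0\|>5r_1$;
- $f_1=f_2$ where $\|x-a_1\|>5r_2$;
- $f_2(a_2)=\varphi_2(a_2)$, so every $\tau$-optimal point for $f_2$ is within distance $4\tau$ of $a_2$.

Run the method on $f_0$, $f_1$ and $f_2$, with $g=0$ and the same internal randomness.

The first batch is independent of $a_0$. It comes within distance $5r_1$ of $a_0$ with probability at most $N_1(5r_1/r_0)^n=\frac16$.

Given $a_0$, the second batch of the run on $f_0$ is independent of $a_1$. It comes within distance $5r_2$ of $a_1$ with probability at most $N_2(5r_2/r_1)^n=\frac16$.

Outside these two events, all three runs use the same batches, and the runs on $f_1$ and $f_2$ return the same point. Given $(a_0,a_1)$, the output on $f_1$ is independent of $a_2$. Success on $f_2$ therefore requires

$$\frac23\le\frac13+\Big(\frac{4\tau}{r_2}\Big)^n=\frac13+36N_1N_2(200\tau)^n.$$

This is the stated inequality. For one batch, take $N_2=1$. □

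The next theorem is the classical argument with hidden bumps [9]. We include it to confirm that it applies to the present class.

**Theorem 6.2.** *For small $\tau>0$, the following holds for successful methods with any number of batches.*

*(i) On some instance, the expected number of evaluations is at least $c\tau^{-n/2}$.*

*(ii) In the noise model of Corollary 4.5, a method that makes at most $m_0$ observations must have $m_0\ge c\sigma^2\tau^{-2-n/2}$.*

*Proof.* Choose $\kappa\ge\max\{6,c\tau^{-n/2}\}$ disjoint closed balls in $Q$, with radius $4\sqrt\tau$ and centers $z_i$. Put $g=f_0:=\frac12\|\cdot\|^2$ and

$$f_i:=f_0-2\tau\max\Big\{0,\ 1-\frac{\|x-z_i\|^2}{16\tau}\Big\}^2.$$

The subtracted term is $C^1$, and its Hessian is at most the identity off the boundary of the $i$th ball. Hence $f_i$ is convex. All $\tau$-optimal points of $f_i-g$ lie in the $i$th ball.

(i) The runs on $f_0$ and $f_i$ agree until the $i$th ball is queried. So for each $i$, with probability at least $2/3$, the run on $f_0$ queries this ball or returns a point in it. Summing over $i$ shows that its expected number of evaluations is at least $2\kappa/3-1$.

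(ii) Consider the run on $f_0$. At least $\kappa/2\ge3$ balls receive at most $2m_0/\kappa$ observations in expectation. For one of them, say the $i$th, the output lies in the ball with probability at most $1/3$. On $f_i$ this probability is at least $2/3$. Since $|f_i-f_0|\le2\tau$, the chain rule bounds the Kullback–Leibler divergence of the first run from the second by $4m_0\tau^2/(\kappa\sigma^2)$. By Pinsker's inequality, this divergence is at least $2/9$. □

## 7. CONCLUSIONS

We have replaced the convergence in the limit proved in [15] by termination after two batches of function evaluations, for convex data that need not be smooth. Under (A1)–(A3) and in fixed dimension, Theorems 4.4 and 6.1 determine the trade-off between the two batch sizes up to constant factors. Balanced batches use $O(\tau^{-n/2})$ evaluations in expectation. One batch cannot reach this order, and more batches cannot improve it. With Gaussian noise, two batches are optimal up to a logarithmic factor. Since the instances in Theorem 6.1 are convex, global dc minimization with two batches has the same order of evaluation complexity as convex minimization with two batches.

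We leave open whether the factor $\sqrt{\log(1/\tau)}$ is necessary for deterministic methods with two batches, and whether the arithmetic work can be made proportional to the number of evaluations.
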